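\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\rls}{\mathbb{R}}
\newcommand{\hyp}{\mathbb{H}}
\newcommand{\exrls}{(-\infty,\infty]}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\stackrel{w}{\to}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[A crossing inequality for the proximal point algorithm]{A sharp crossing inequality for the proximal point algorithm in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak proved that the proximal point algorithm in a complete CAT(0) space converges weakly to a minimizer. Without any additional assumption, we strengthen this theorem to a sharp inequality for the means of interlacing subsequences. The inequality implies weak convergence, and it shows that a proximal sequence of diameter $D$ passes from one convex set to another at distance $\eps$ at most $D^2/\eps^2$ times. We also treat the gradient flow and other upper curvature bounds. In CAT($-1$) spaces the optimal order of the number of crossings is $\log\cosh D/\log\cosh\eps.$
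\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm (PPA) minimizes a convex lower semicontinuous (lsc) function by solving a sequence of regularized problems. In Hilbert spaces it converges weakly by the work of Martinet, Rockafellar, and Br\'ezis and Lions \cite{martinet,rocka,brezis}, and G\"uler showed that it need not converge strongly \cite{guler}. Ba\v{c}\'ak \cite{bacak} carried the algorithm and its weak convergence over to complete CAT(0) spaces.

His theorem has since been developed along two lines. The first enlarges its scope. There are now versions for positive upper curvature bounds \cite{en,kk,op}, for Wasserstein spaces \cite{ns}, for monotone vector fields \cite{ck}, and for splitting and stochastic algorithms \cite{pischke}. The weak convergence obtained in these papers is qualitative. The second line asks for explicit bounds. Building on \cite{kln}, Leu\c{s}tean and Sipo\c{s} \cite{ls} found a rate of convergence for uniformly convex functions, and a rate of metastability in totally bounded spaces. Recent results for flows \cite{fp} and for stochastic algorithms \cite{npp} likewise assume compactness or regularity. All these bounds concern situations in which the convergence is strong. As far as we know, there has been no uniform quantitative form of Ba\v{c}\'ak's theorem under its own hypotheses.

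\emph{Our purpose is to prove such a form, with the best possible constant, for all convex lsc functions on all complete CAT(0) spaces.}

We measure convergence by counting crossings, as in Doob's upcrossing inequality; see \cite{ar} for the role of such bounds in ergodic theory. Two difficulties arise in the nonlinear setting. The first is to decide what to count. Projections onto geodesics are the usual substitute for linear functionals, but their oscillations admit no uniform bound (Remark~\ref{rem:proj}). We count passages between convex sets instead. The second is that the distance between two means in a CAT(0) space is not determined by the distances between the points being averaged. We use means which are built backwards in time, and for these the curvature inequality telescopes without loss.

\subsection{Proximal point algorithm}
Let $(X,d)$ be a complete CAT(0) space and let $f:X\to\exrls$ be convex and lsc. We always assume $f\not\equiv\infty.$ Given $x_0\in X$ and step sizes $\lambda_n>0,$ the \emph{proximal sequence} is defined by
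\begin{equation}\label{eq:ppa}
x_n=\argmin_{y\in X}\left[f(y)+\frac1{2\lambda_n}d(y,x_{n-1})^2\right],\qquad n\in\nat.
\end{equation}
The result we improve is the following.

\begin{thm}[{\cite[Theorem 1.4]{bacak}}]\label{thm:bacak}
If the set $C$ of minimizers of $f$ is nonempty and $\sum\lambda_n=\infty,$ then $(x_n)$ converges weakly to a point of $C.$
\end{thm}

It is also shown in \cite{bacak} that, for $c\in C$ and $n\in\nat,$
\begin{equation}\label{eq:values}
d(x_n,c)\leq d(x_{n-1},c),\qquad f(x_n)-f(c)\leq\frac{d(x_0,c)^2}{\lambda_1+\dots+\lambda_n}.
\end{equation}
Hence the \emph{diameter} $D=\sup_{m,n}d(x_m,x_n)$ of the sequence is at most $2d(x_0,C).$

\subsection{Means and crossings in CAT(0) spaces}
We write $(1-\tau)x+\tau y$ for the point of the geodesic $[x,y]$ at distance $\tau d(x,y)$ from $x.$ The CAT(0) condition says that
\begin{equation}\label{eq:cat}
d\left((1-\tau)x+\tau y,z\right)^2\leq(1-\tau)d(x,z)^2+\tau d(y,z)^2-\tau(1-\tau)d(x,y)^2
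\end{equation}
for all $x,y,z\in X$ and $\tau\in[0,1].$ Define
\begin{equation}\label{eq:mean}
M(y_1)=y_1,\qquad M(y_1,\dots,y_m)=\frac1m\,y_1+\frac{m-1}m\,M(y_2,\dots,y_m).
\end{equation}
This is Sturm's inductive mean \cite{sturm}, with the points taken from the last to the first. It belongs to every convex set containing $y_1,\dots,y_m,$ and in a Hilbert space it is the arithmetic mean.

Let $A,B\subset X$ and put $d(A,B)=\inf\{d(a,b):a\in A,\ b\in B\}.$ We say that $(x_n)$ \emph{crosses $N$ times from $A$ to $B$} if there are indices
\begin{equation}\label{eq:interlace}
s_1<t_1<s_2<t_2<\dots<s_N<t_N
\end{equation}
such that $x_{s_k}\in A$ and $x_{t_k}\in B$ for every $k.$

\begin{exa}[Half-spaces]
In a Hilbert space, take $A=\{\langle\cdot,e\rangle\leq\alpha\}$ and $B=\{\langle\cdot,e\rangle\geq\beta\}$ with $\alpha<\beta.$ Crossings from $A$ to $B$ are the upcrossings of $[\alpha,\beta]$ by $\langle x_n,e\rangle.$ A bounded sequence converges weakly precisely when their number is finite for all $e,\alpha,\beta.$
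\end{exa}

In a general CAT(0) space one may take for $A$ and $B$ balls, horoballs, tubes around geodesics, or sublevel sets of any convex functions. They need not be related to $f.$

\subsection{Resolvents and semigroups}
The map which sends $x_{n-1}$ to $x_n$ in \eqref{eq:ppa} is the resolvent $J^f_{\lambda_n}.$ It is well defined and nonexpansive \cite{jost-o,mayer}. The gradient flow $T_tx=\lim_n(J^f_{t/n})^nx$ is a semigroup on $\overline{\dom f}.$ It satisfies $T_tx\in\dom f$ for $t>0,$ and
\begin{equation}\label{eq:evi}
d(T_tx,y)^2\leq d(T_sx,y)^2+2(t-s)\left[f(y)-f(T_tx)\right]
\end{equation}
for $0\leq s<t$ and $y\in\dom f;$ see \cite{mayer} and \cite[Section 5.1]{bacak-book}.

\subsection{Main results}
Our main theorem reads as follows.

\begin{thm}\label{thm:main}
Let $(X,d)$ be a complete CAT(0) space, let $f:X\to\exrls$ be convex and lsc, and let $(x_n)$ be a proximal sequence with arbitrary positive step sizes and diameter $D.$
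\begin{enumerate}
\item\label{item:means} For all indices as in \eqref{eq:interlace},
\begin{equation}\label{eq:main}
d\bigl(M(x_{s_1},\dots,x_{s_N}),M(x_{t_1},\dots,x_{t_N})\bigr)^2\leq\frac1{N^2}\sum_{k=1}^Nd(x_{s_1},x_{t_k})^2.
\end{equation}
\item\label{item:cross} If $A,B\subset X$ are convex, $d(A,B)\geq\eps>0,$ and $(x_n)$ crosses $N$ times from $A$ to $B,$ then
$$N\leq\frac{D^2}{\eps^2}.$$
In particular, $N\leq4d(x_0,c)^2/\eps^2$ for every minimizer $c$ of $f.$
\item\label{item:weak} Every bounded sequence in $X$ with property \eqref{item:means} converges weakly. If $f$ has a minimizer and $\sum\lambda_n=\infty,$ this applies to $(x_n),$ and the limit is a minimizer.
\end{enumerate}
\end{thm}

Thus the inequality \eqref{eq:main} implies the convergence in Theorem~\ref{thm:bacak}, and the resulting bound is the same for all spaces, functions and step sizes. The next theorem describes the effect of curvature. Other curvature bounds reduce to these two by scaling.

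\begin{thm}\label{thm:kappa}
Let $f:X\to\exrls$ be convex and lsc. Suppose that a sequence $(x_n)$ of finite diameter $D$ satisfies \eqref{eq:ppa} and crosses $N\geq1$ times from $A$ to $B,$ where $A$ and $B$ are convex and $d(A,B)\geq\eps>0.$
\begin{enumerate}
\item\label{item:neg} If $X$ is a complete CAT($-1$) space, then
$$N\leq\frac92\cdot\frac{\log\cosh D}{\log\cosh\eps}.$$
\item\label{item:pos} If $X$ is a complete CAT(1) space in which all distances are less than $\pi/2,$ and $D<\pi/2,$ then
$$N\leq\frac{\sec D-1}{\sec\eps-1}.$$
\end{enumerate}
\end{thm}

So in negative curvature the number of crossings grows at most linearly with $D.$ The same bounds hold in continuous time, which strengthens \cite[Theorem 1.5]{bacak} in the same way.

\begin{thm}\label{thm:flow}
Let $x\in\overline{\dom f}.$ Theorem~\ref{thm:main}\eqref{item:means},\eqref{item:cross} and Theorem~\ref{thm:kappa}\eqref{item:neg} hold for the gradient flow $x_t=T_tx,$ with nonnegative real numbers in \eqref{eq:interlace}.
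\end{thm}

Finally, the constant in Theorem~\ref{thm:main} cannot be lowered for any $N,$ and Theorem~\ref{thm:kappa}\eqref{item:neg} is optimal up to an absolute factor at all scales. This is so whatever divergent series of step sizes is prescribed.

\begin{thm}\label{thm:sharp}
Let $\lambda_n>0$ with $\sum\lambda_n=\infty,$ let $N\in\nat,$ and let $D,\eps>0.$
\begin{enumerate}
\item If $N<D^2/\eps^2,$ there is a convex Lipschitz function on a Euclidean space which attains its minimum and has a proximal sequence with these step sizes, of diameter at most $D,$ crossing $N$ times from one half-space to another at distance $\eps.$
\item If $N\leq\frac14\log\cosh D/\log\cosh\eps,$ there is such a function on a real hyperbolic space.
\end{enumerate}
\end{thm}

We have not determined the best constant in Theorem~\ref{thm:kappa}\eqref{item:neg}, and we do not construct extremal proximal sequences for Theorem~\ref{thm:kappa}\eqref{item:pos}. Two remarks explain the form of our results.

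\begin{rem}[Rates and Fej\'er monotonicity]
There is no uniform rate of convergence for the iterates, since multiplying a Lipschitz function by a small constant slows the algorithm down as much as we like. Nor does a crossing bound follow from Fej\'er monotonicity with respect to the solution set, on which the proof in \cite{bacak} rests. The sequence $x_n=(1+i\lambda)^{-n}$ in $\mathbb{C}$ is generated by the resolvent of the monotone operator $z\mapsto iz$ and is Fej\'er monotone with respect to $\{0\}.$ Since $|x_n|\geq e^{-1/2}$ for $n\leq\lambda^{-2},$ the number of its crossings from $\{\operatorname{Re}z\leq-\frac12\}$ to $\{\operatorname{Re}z\geq\frac12\}$ tends to infinity as $\lambda\to0.$
\end{rem}

\begin{rem}[Projections onto geodesics]\label{rem:proj}
A bounded sequence converges weakly to $x_\infty$ if and only if its projections onto each geodesic through $x_\infty$ converge to $x_\infty$ \cite[Proposition 5.2]{efl}. This description has no uniform version. For every $N$ there are a complete CAT(0) space, a proximal sequence of diameter less than $2$ with limit $x_\infty,$ and a geodesic $\gamma$ issuing from $x_\infty,$ such that $d(P_\gamma x_n,x_\infty)$ upcrosses $[\frac14,\frac12]$ at least $N$ times. We give the example at the end of Section~\ref{sec:proof}.
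\end{rem}

\section{Preliminaries}

Our reference for CAT($\kappa$) spaces is \cite{bh}. In a CAT(1) space we always assume that all distances are less than $\pi/2.$ The convex hull of a set $S$ is denoted by $\co S.$ In a CAT(0) space it has the same diameter as $S,$ because balls are convex.

\subsection{Metric projections}
Let $K$ be a nonempty closed convex subset of a complete CAT(0) space. The distance function $d_K$ is convex and $1$-Lipschitz. The nearest point projection $P_K$ is well defined, nonexpansive, and constant on each geodesic $[x,P_Kx];$ see \cite[II.2.4 and II.2.5]{bh}. We also need the following standard fact.

\begin{prop}\label{prop:proj}
Let $K$ be a convex subset of a CAT($\kappa$) space, $\kappa\in\{-1,0,1\},$ and let $p$ be a point of $K$ nearest to $x.$ Then $d(p,y)\leq d(x,y)$ for all $y\in K.$ If $\kappa=-1,$ then moreover
\begin{equation}\label{eq:pyth}
\cosh d(x,y)\geq\cosh d(x,p)\cosh d(p,y).
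\end{equation}
\end{prop}
\begin{proof}
We may assume $x\neq p\neq y.$ By the CAT($\kappa$) inequality, the vertex $\bar p$ of the comparison triangle is the point of $[\bar p,\bar y]$ nearest to $\bar x.$ The angle at $\bar p$ is therefore at least $\pi/2,$ and both claims follow from the law of cosines.
\end{proof}

\subsection{Weak convergence}
Let $X$ be a complete CAT(0) space. Following Jost \cite{jost-p}, see also \cite{efl}, we say that a bounded sequence $(x_n)$ converges weakly to $u,$ and write $x_n\wto u,$ if $u$ minimizes $\limsup_kd(x_{n_k},\cdot)$ for every subsequence $(x_{n_k}).$ By passing to subsequences along which the distances converge, one sees that this is equivalent to
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\left[d(x_n,y)-d(x_n,u)\right]\geq0\qquad\text{for all }y\in X.
\end{equation}
Weak limits of subsequences are called weak cluster points, and every bounded sequence has one \cite[Theorem 2.1]{jost-p}. It then follows from \eqref{eq:weak} that a bounded sequence with only one weak cluster point converges weakly to it. Finally, if $g$ is convex and lsc and $x_n\wto u,$ then $g(u)\leq\liminf g(x_n)$ by \cite[Lemma 3.1]{bacak}.

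\subsection{Fej\'er monotonicity with respect to tails}
Let $I\subset[0,\infty).$ We call a family $(x_t)_{t\in I}$ \emph{tail Fej\'er} if
$$d(x_t,z)\leq d(x_s,z)\qquad\text{whenever }s\leq t\text{ and }z\in\co\{x_r:r\geq t\}.$$
Subfamilies inherit this property. If $z$ is restricted to the points $x_r$ themselves, we get the self-contracted families of Daniilidis, Ley and Sabourau \cite{dls}. The next proposition is essentially known. The projection argument appears in \cite{bacak}, and it is used to prove self-contractedness in \cite{dddl,ohta}.

\begin{prop}\label{prop:tail}
Let $f$ be a convex function on a CAT($\kappa$) space, $\kappa\in\{-1,0,1\}.$ Every sequence satisfying \eqref{eq:ppa} is tail Fej\'er.
\end{prop}
\begin{proof}
Testing \eqref{eq:ppa} with $y=x_{n-1}$ gives $f(x_n)\leq f(x_{n-1}).$ Hence the convex sets $K_n=\{f\leq f(x_n)\}$ decrease, and $\co\{x_r:r\geq n\}\subset K_n.$ Testing with $y\in K_n$ shows that $x_n$ is a point of $K_n$ nearest to $x_{n-1}.$ By Proposition~\ref{prop:proj}, $d(x_n,z)\leq d(x_{n-1},z)$ for $z\in K_n.$ Apply this for $s<n\leq t.$
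\end{proof}

The proof works equally well if $f$ merely has convex sublevel sets, and if the quadratic penalty is replaced by any strictly increasing function of the distance, such as those in \cite{en,kk}. Inequality \eqref{eq:main} and our crossing bounds hold in this generality too.

\section{Proofs of the theorems}\label{sec:proof}

Everything rests on the following lemma. Its points are numbered backwards in time.

\begin{lem}\label{lem:key}
Let the sequence $a_N,b_N,a_{N-1},b_{N-1},\dots,a_1,b_1$ in a CAT(0) space be tail Fej\'er, in this order. Put $p_m=M(a_m,\dots,a_1)$ and $q_m=M(b_m,\dots,b_1).$ Then
$$N^2d(p_N,q_N)^2\leq\sum_{m=1}^Nd(a_N,b_m)^2.$$
\end{lem}
\begin{proof}
Let $2\leq m\leq N$ and write $u_m=d(b_m,q_{m-1})^2.$ By \eqref{eq:cat} and \eqref{eq:mean}, for every $y,$
\begin{align}
m\,d(p_m,y)^2&\leq(m-1)d(p_{m-1},y)^2+d(a_m,y)^2-\frac{m-1}md(a_m,p_{m-1})^2,\label{eq:p}\\
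m\,d(q_m,y)^2&\leq(m-1)d(q_{m-1},y)^2+d(b_m,y)^2-\frac{m-1}mu_m.\label{eq:q}
\end{align}
Add $m$ times \eqref{eq:p} with $y=q_m$ to $m-1$ times \eqref{eq:q} with $y=p_{m-1}.$ The terms containing $d(p_{m-1},q_m)$ cancel, and we get
\begin{equation}\label{eq:step}
\begin{aligned}
m^2d(p_m,q_m)^2\leq{}&(m-1)^2d(p_{m-1},q_{m-1})^2+m\,d(a_m,q_m)^2-\frac{(m-1)^2}mu_m\\
&+(m-1)\left[d(b_m,p_{m-1})^2-d(a_m,p_{m-1})^2\right].
\end{aligned}
\end{equation}
Both $p_{m-1}$ and $q_{m-1}$ lie in $\co\{a_{m-1},b_{m-1},\dots,a_1,b_1\}.$ The tail Fej\'er property, applied to the steps from $a_m$ to $b_m$ and from $b_m$ to $a_{m-1},$ gives
$$d(b_m,p_{m-1})\leq d(a_m,p_{m-1}),\qquad d(a_{m-1},q_{m-1})^2\leq u_m.$$
Put $E_m=m^2d(p_m,q_m)^2-m\,d(a_m,q_m)^2.$ These two inequalities and \eqref{eq:step} yield
$$E_m\leq E_{m-1}+(m-1)u_m-\frac{(m-1)^2}mu_m=E_{m-1}+\frac{m-1}mu_m.$$
Since $E_1=0,$ it follows that
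$$N^2d(p_N,q_N)^2\leq N\,d(a_N,q_N)^2+\sum_{m=2}^N\frac{m-1}mu_m.$$
Summing \eqref{eq:q} with $y=a_N$ over $m=2,\dots,N$ shows that the right-hand side is at most $\sum_{m=1}^Nd(a_N,b_m)^2.$
\end{proof}

To pass from means to weak limits we need a version, for the means \eqref{eq:mean}, of the Banach--Saks property, which in CAT(0) spaces goes back to Jost \cite{jost-p}. In iterated limits, the rightmost limit is taken first.

\begin{lem}\label{lem:bs}
Let $(x_n)$ be a bounded sequence in a complete CAT(0) space. Suppose that $x_n\wto u$ and $d(x_n,u)\to r$ along an infinite set $S\subset\nat,$ and let $\mathcal U$ be a free ultrafilter containing $S.$ Then, for every $m\in\nat,$
$$\lim_{s_1\to\mathcal U}\cdots\lim_{s_m\to\mathcal U}d\bigl(M(x_{s_1},\dots,x_{s_m}),u\bigr)\leq\frac r{\sqrt m}.$$
\end{lem}
\begin{proof}
Define
$$\psi_m(y)=\lim_{s_1\to\mathcal U}\cdots\lim_{s_m\to\mathcal U}d\bigl(M(x_{s_1},\dots,x_{s_m}),y\bigr)^2,\qquad y\in X.$$
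The function $\sqrt{\psi_m}$ is $1$-Lipschitz, and $\psi_m$ inherits the convexity inequality \eqref{eq:cat} from the functions $d(\cdot,z)^2.$

Fix $\tau\in(0,1)$ and put $w_n=(1-\tau)u+\tau x_n.$ For every $y,$
$$d(w_n,y)-d(w_n,u)\geq d(x_n,y)-d(x_n,w_n)-d(w_n,u)=d(x_n,y)-d(x_n,u),$$
so $w_n\wto u$ along $S$ by \eqref{eq:weak}. Weak lower semicontinuity of $\psi_m$ gives
$$\psi_m(u)\leq\liminf_{n\in S}\psi_m(w_n)\leq(1-\tau)\psi_m(u)+\tau\liminf_{n\in S}\psi_m(x_n)-\tau(1-\tau)r^2.$$
Rearranging, dividing by $\tau$ and letting $\tau\to0,$ we obtain
\begin{equation}\label{eq:opial}
\lim_{n\to\mathcal U}\psi_m(x_n)\geq\psi_m(u)+r^2.
\end{equation}

For $m\geq2,$ apply \eqref{eq:cat} to \eqref{eq:mean} with $z=u,$ take the iterated limit, and use \eqref{eq:opial} for $\psi_{m-1}.$ This gives
\begin{align*}
m\psi_m(u)&\leq(m-1)\psi_{m-1}(u)+r^2-\frac{m-1}m\lim_{n\to\mathcal U}\psi_{m-1}(x_n)\\
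&\leq\frac{(m-1)^2}m\psi_{m-1}(u)+\frac{r^2}m.
\end{align*}
As $\psi_1(u)=r^2,$ induction shows that $m^2\psi_m(u)\leq mr^2.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:tail}, the sequence $x_{s_1},x_{t_1},\dots,x_{s_N},x_{t_N}$ is tail Fej\'er, so \eqref{item:means} is Lemma~\ref{lem:key}. In \eqref{item:cross}, the first mean lies in $A$ and the second in $B.$ Hence \eqref{eq:main} gives $\eps^2\leq D^2/N.$ The last claim of \eqref{item:cross} follows from \eqref{eq:values}.

For \eqref{item:weak}, let $(x_n)$ be any sequence of finite diameter $D$ with property \eqref{item:means}, and let $u$ and $v$ be weak cluster points of it. Choose $r,\mathcal U$ for $u$ and $r',\mathcal V$ for $v$ as in Lemma~\ref{lem:bs}. For indices as in \eqref{eq:interlace},
$$d(u,v)\leq d\bigl(u,M(x_{s_1},\dots,x_{s_N})\bigr)+\frac D{\sqrt N}+d\bigl(M(x_{t_1},\dots,x_{t_N}),v\bigr).$$
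Apply $\lim_{s_1\to\mathcal U}\lim_{t_1\to\mathcal V}\cdots\lim_{s_N\to\mathcal U}\lim_{t_N\to\mathcal V}.$ Since the ultrafilters are free, this limit depends only on the tuples satisfying \eqref{eq:interlace}. By Lemma~\ref{lem:bs},
$$d(u,v)\leq\frac{r+D+r'}{\sqrt N}$$
for every $N.$ Thus $u=v,$ and the sequence converges weakly. If $f$ has a minimizer and $\sum\lambda_n=\infty,$ then the proximal sequence is bounded and minimizing by \eqref{eq:values}. Its weak limit is a minimizer because $f$ is weakly lsc.
\end{proof}

In negative curvature we replace the means by points chosen through line searches, as in Gilbert's method for computing the distance to a convex set \cite{gilbert}. In positive curvature we apply Lemma~\ref{lem:key} in a cone.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
\eqref{item:neg} Write $\ell(x,y)=\log\cosh d(x,y)$ and $\Lambda=\log\cosh D.$ Denote the points $x_{s_1},x_{t_1},\dots,x_{s_N},x_{t_N}$ by $y_{2N},y_{2N-1},\dots,y_1.$ Put $z_1=y_1,$ $z_2=y_2,$ and
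$$z_j=P_{[z_{j-2},y_j]}(z_{j-1}),\qquad3\leq j\leq2N.$$
Then $z_j\in\co\{y_j,y_{j-2},\dots\},$ so the points $z_j$ lie alternately in $B$ and $A.$ For $j\geq2$ let
$$L_j=\ell(z_j,z_{j-1}),\qquad G_j=\ell(y_j,z_{j-1}).$$
All these points belong to a set of diameter at most $D.$ Hence $\log\cosh\eps\leq L_j\leq\Lambda$ and $0\leq G_j\leq\Lambda.$

Fix $j\geq3,$ and put $\Delta=L_{j-1}-L_j$ and $h=d(z_j,z_{j-2}).$ Inequality \eqref{eq:pyth}, applied to the two endpoints of $[z_{j-2},y_j],$ gives
\begin{equation}\label{eq:two}
\Delta\geq\log\cosh h\geq0,\qquad G_j\geq L_j+\ell(y_j,z_j).
\end{equation}
For $r\geq0$ we have $\tanh^2r=1-e^{-2\log\cosh r}\leq2\log\cosh r.$ Therefore
$$h=\log\cosh h+\log(1+\tanh h)\leq\Delta+\sqrt{2\Delta},$$
and the Lipschitz constant $\tanh D$ of $\log\cosh$ on $[0,D]$ is at most $\min\{1,\sqrt{2\Lambda}\}.$ Together with the tail Fej\'er property this yields
$$G_{j-1}=\ell(y_{j-1},z_{j-2})\leq\ell(y_j,z_{j-2})\leq\ell(y_j,z_j)+\Delta+2\sqrt{\Lambda\Delta}.$$
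Combine this with \eqref{eq:two} and with $2\sqrt{\Lambda\Delta}\leq\frac12L_{j-1}+2\Lambda\Delta/L_{j-1}.$ Since $L_{j-1}=L_j+\Delta$ and $L_{j-1}\leq\Lambda,$ we get
$$\frac12L_j\leq G_j-G_{j-1}+\frac32\Delta+\frac{2\Lambda\Delta}{L_{j-1}}\leq G_j-G_{j-1}+\frac72\cdot\frac{\Lambda\Delta}{L_{j-1}}.$$
Divide by $L_j$ and use $L_j\leq L_{j-1}$ to obtain
$$\frac12\leq\Psi_j-\Psi_{j-1},\qquad\text{where }\Psi_j=\frac{G_j+\frac72\Lambda}{L_j}.$$
As $G_2=L_2,$ we have $\Psi_2\geq1.$ Summing over $j=3,\dots,2N$ gives
$$N\leq\Psi_{2N}\leq\frac92\cdot\frac\Lambda{\log\cosh\eps}.$$

\eqref{item:pos} Let $\hat X$ be the Euclidean cone over $X.$ We write its points as $rx$ with $r\geq0$ and $x\in X,$ identify $x$ with $1x,$ and put $|rx|=r$ and $\langle rx,sy\rangle=rs\cos d(x,y).$ The metric is given by $\hat d(v,w)^2=|v|^2+|w|^2-2\langle v,w\rangle,$ and it is CAT(0) by Berestovskii's theorem \cite[II.3.14]{bh}. The cone over a geodesic of $X$ is a flat convex sector, so cones over convex sets are convex. For $y\in X,$ the function $-\langle\cdot,y\rangle$ is the Busemann function of the ray through $y,$ and is therefore convex.

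Denote the points $x_{s_1},x_{t_1},\dots,x_{s_N},x_{t_N}$ by $a_N,b_N,\dots,a_1,b_1.$ This sequence is also tail Fej\'er in $\hat X.$ Indeed, the convex hull of a tail in $\hat X$ lies in the cone over its convex hull in $X,$ and $\hat d(x,rz)$ is a nondecreasing function of $d(x,z).$ Form the means $p_m,q_m$ in $\hat X.$ Lemma~\ref{lem:key} gives
$$\hat d(p_N,q_N)^2\leq\frac{2(1-\cos D)}N.$$
By concavity, $\langle p_{m-1},a_m\rangle\geq\cos D.$ Computing in the flat sector which contains $p_{m-1}$ and $a_m,$ we find
$$m^2|p_m|^2\geq(m-1)^2|p_{m-1}|^2+2(m-1)\cos D+1.$$
Thus $N|p_N|^2\geq1+(N-1)\cos D,$ and the same holds for $q_N.$ The points $p_N$ and $q_N$ lie in the cones over $A$ and $B,$ so $\hat d(p_N,q_N)^2\geq2|p_N||q_N|(1-\cos\eps).$ Altogether,
$$1-\cos\eps\leq\frac{1-\cos D}{1+(N-1)\cos D},$$
which is equivalent to $N(\sec\eps-1)\leq\sec D-1.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
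Taking $y=x_s$ in \eqref{eq:evi} shows that $f(x_t)$ is nonincreasing for $t>0.$ Hence $f(z)\leq f(x_t)$ for $z\in\co\{x_r:r\geq t\}.$ Taking $y=z$ in \eqref{eq:evi} now shows that $(x_t)$ is tail Fej\'er. The proofs of the three assertions used no other property of the sequence.
\end{proof}

For Theorem~\ref{thm:sharp} we need proximal sequences which follow a prescribed route. We first show that they can follow any chain of projections onto nested convex sets.

\begin{lem}\label{lem:chain}
Let $K_1\supset\dots\supset K_m$ be nonempty closed convex subsets of a complete CAT(0) space $X.$ Let $z_0\in X,$ put $z_j=P_{K_j}z_{j-1},$ and let $\Gamma=\bigcup_j[z_{j-1},z_j].$ Assume $\sum\lambda_n=\infty$ and let $\eta>0.$ Then there are $\mu_1,\dots,\mu_m>0$ and indices $0=n_0<\dots<n_m$ such that the proximal sequence of $f=\sum_j\mu_jd_{K_j}$ starting at $z_0$ satisfies
$$d(x_{n_j},z_j)<\eta\quad\text{for all }j,\qquad d(x_n,\Gamma)<\eta\quad\text{for all }n.$$
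\end{lem}
\begin{proof}
We use two facts about resolvents. First, the resolvent of $\mu d_K$ with parameter $\lambda$ moves $x$ along $[x,P_Kx]$ by the distance $\min\{\lambda\mu,d_K(x)\}.$ This follows from $d_K(y)\geq\max\{d_K(x)-d(x,y),0\},$ which is an equality on that geodesic.

Second, if $g$ is convex and $\mu$-Lipschitz, then $u=J^f_\lambda x$ and $v=J^{f+g}_\lambda x$ satisfy $d(u,v)\leq\lambda\mu.$ Indeed, by \eqref{eq:cat}, each of the two functions being minimized exceeds its minimum by at least $1/(2\lambda)$ times the squared distance to its minimizer. Evaluating the first at $v$ and the second at $u,$ and adding, we get $d(u,v)^2/\lambda\leq g(u)-g(v)\leq\mu d(u,v).$

We now construct $f_j=\sum_{i\leq j}\mu_id_{K_i}$ and $n_j$ by induction, beginning with $f_0=0,$ $n_0=0$ and $K_0=X.$ Suppose that the proximal sequence of $f_j$ satisfies $d(x_{n_i},z_i)<\eta$ for $i\leq j,$ and $d(x_n,\Gamma)<\eta$ for all $n.$ Let $f_{j+1}=f_j+\mu d_{K_{j+1}}.$ By the second fact and nonexpansiveness, passing from $f_j$ to $f_{j+1}$ moves the $n$-th iterate by at most $\mu(\lambda_1+\dots+\lambda_n).$ Choose $\mu=\mu_{j+1}>0$ so small that the finitely many inequalities with $n\leq n_j$ remain true.

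Restart the algorithm for $f_{j+1}$ at time $n_j$ from the point $z_j.$ The function $f_j$ is nonnegative and vanishes on $[z_j,z_{j+1}]\subset K_j.$ On this geodesic, the resolvents of $f_{j+1}$ therefore agree with those of $\mu d_{K_{j+1}}.$ So the restarted sequence runs along $[z_j,z_{j+1}],$ and since $\sum\lambda_n=\infty,$ it equals $z_{j+1}$ from some time $n_{j+1}>n_j$ on. By nonexpansiveness, the actual sequence stays at distance less than $\eta$ from the restarted one. This completes the induction.
\end{proof}

The next lemma is related to the realization of smooth strongly self-contracted curves as gradient curves \cite{dl}, and to Hundal's construction \cite{hundal}. Its proof uses Alexander's device of moving points along semicircles in extra dimensions \cite{alexander}, and Moreau's catching-up scheme \cite{moreau}. Let $\mathbb M^k$ stand for either $\rls^k$ or $\hyp^k.$

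\begin{lem}\label{lem:real}
Let $y_1,\dots,y_m\in\mathbb M^k,$ $m\geq2,$ be distinct points such that
\begin{equation}\label{eq:sc}
d(y_j,y_l)\leq d(y_{j-1},y_l),\qquad2\leq j\leq l\leq m.
\end{equation}
Assume $\sum\lambda_n=\infty$ and let $\eta>0.$ There is a convex Lipschitz function on $\mathbb M^{k+m-1}\supset\mathbb M^k,$ with unique minimizer $y_m,$ whose proximal sequence starting at $y_1$ comes within $\eta$ of $y_1,\dots,y_m,$ in this order, and has diameter at most $\diam\{y_1,\dots,y_m\}+\eta.$
\end{lem}
\begin{proof}
We use the hyperboloid model of $\hyp^k.$ Let $\langle\cdot,\cdot\rangle$ be the Euclidean or the Minkowski form, and put $Q(x,y)=\langle x-y,x-y\rangle.$ On $\mathbb M^k$ this equals $d(x,y)^2$ or $2\cosh d(x,y)-2,$ so it is an increasing function of the distance. Adjoin new orthonormal vectors $w_2,\dots,w_m,$ and for $\theta\in[0,\pi/2]$ define
$$\gamma_j(\theta)=\cos^2\theta\;y_{j-1}+\sin^2\theta\;y_j+\sin\theta\cos\theta\,\sqrt{Q(y_{j-1},y_j)}\;w_j.$$
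Direct expansion gives, for every vector $z$ orthogonal to $w_j,$
\begin{align}
Q(\gamma_j(\theta),z)&=\cos^2\theta\;Q(y_{j-1},z)+\sin^2\theta\;Q(y_j,z),\label{eq:arc}\\
Q(\gamma_j(\theta),\gamma_j(\theta'))&=\sin^2(\theta-\theta')\,Q(y_{j-1},y_j).\label{eq:same}
\end{align}
In the hyperbolic case, \eqref{eq:arc} with $z=0$ shows that $\gamma_j$ lies on the hyperboloid.

For $j<l,$ two applications of \eqref{eq:arc} express $Q(\gamma_j(\theta),\gamma_l(\theta'))$ as a convex combination of the numbers $Q(y_a,y_b)$ with $a\in\{j-1,j\}$ and $b\in\{l-1,l\}.$ By \eqref{eq:sc}, this combination is nonincreasing in $\theta.$ Let $\gamma:[0,T]\to\mathbb M^{k+m-1}$ be the concatenation of $\gamma_2,\dots,\gamma_m.$ Taking \eqref{eq:same} into account, we see that $\gamma$ has the same diameter as $\{y_1,\dots,y_m\},$ and that $s\mapsto Q(\gamma(s),\gamma(t'))$ is nonincreasing on $[0,t']$ for every $t'.$

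For $t\in(0,T],$ let $K(t)$ be the closed convex hull of $\gamma([t,T]),$ and let $v(t)\neq0$ be the left derivative of $\gamma$ at $t.$ Differentiating the last monotonicity property at $s=t,$ we find that $\gamma([t,T]),$ and hence $K(t),$ lies in the half-space $\{z:\langle v(t),z-\gamma(t)\rangle\geq0\}.$ Consequently,
$$P_{K(t)}\bigl(\exp_{\gamma(t)}(-hv(t))\bigr)=\gamma(t),\qquad h>0.$$

Take a partition $t_i=ih$ of $[0,T]$ which contains the endpoints of all the arcs. Put $z_0=y_1$ and $z_i=P_{K(t_i)}z_{i-1}.$ Projections are nonexpansive and the arcs are smooth, so
$$d(z_i,\gamma(t_i))\leq d\bigl(z_{i-1},\exp_{\gamma(t_i)}(-hv(t_i))\bigr)\leq d(z_{i-1},\gamma(t_{i-1}))+O(h^2),$$
uniformly in $i.$ Hence $\max_id(z_i,\gamma(t_i))=O(h).$ Choose $h$ so that this maximum is less than $\eta/4,$ and apply Lemma~\ref{lem:chain} with $\eta/4.$ The polygon $\Gamma$ has the same diameter as its vertex set, which gives the diameter bound. Since $K(T)=\{y_m\},$ the resulting function vanishes exactly at $y_m.$
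\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Choose $\eps'>\eps$ with $\eps'\sqrt N<D.$ In $\rls^{2N},$ with its standard basis $(e_j),$ put
$$y_j=\eps'\sqrt{N/2}\;e_j,\qquad e=\frac1{\sqrt{2N}}\sum_{j=1}^{2N}(-1)^je_j.$$
All distances between distinct points $y_j$ equal $\eps'\sqrt N,$ so \eqref{eq:sc} holds. Moreover $\langle y_j,e\rangle=(-1)^j\eps'/2.$ Thus the points lie alternately in the interiors of the half-spaces $\{\langle\cdot,e\rangle\leq-\eps/2\}$ and $\{\langle\cdot,e\rangle\geq\eps/2\}.$ Apply Lemma~\ref{lem:real} with a small $\eta.$

(ii) Choose $\eps'>\eps$ with $(4N-2)\log\cosh\eps'<\log\cosh D.$ Take $p,q\in\hyp^1$ at distance $\eps',$ and form $\hyp^{2N+1}$ by adjoining orthonormal vectors $e_1,\dots,e_{2N}.$ Let $o_j=p$ for odd $j$ and $o_j=q$ for even $j,$ and put
$$y_j=\cosh r_j\;o_j+\sinh r_j\;e_j,\qquad\text{where }\cosh r_j=(\cosh\eps')^{2N-j}.$$
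For $j<l$ we have $\cosh d(y_j,y_l)=\cosh r_j\cosh r_l\cosh d(o_j,o_l),$ that is,
$$\log\cosh d(y_j,y_l)=(4N-j-l+\chi)\log\cosh\eps',$$
where $\chi=1$ if $l-j$ is odd and $\chi=0$ otherwise. The coefficient is positive, nonincreasing in $j,$ and at most $4N-2.$ So \eqref{eq:sc} holds and the diameter is less than $D.$

The projection of $y_j$ onto $\hyp^1$ is $o_j.$ Take two interior points of $[p,q]$ at distance $\eps.$ The hyperplanes orthogonal to $\hyp^1$ at these points bound two half-spaces at distance $\eps,$ and the points $y_j$ lie alternately in their interiors. Again apply Lemma~\ref{lem:real} with a small $\eta.$
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:proj}]
Let $\lambda_n=1$ and $\eta=1/20.$ Apply Lemma~\ref{lem:real} to the points $e_1,\dots,e_{2N},0$ of $\rls^{2N}.$ We obtain a convex function $g$ on a Euclidean space $E,$ with unique minimizer $0,$ whose proximal sequence $(y_n)$ passes within $\eta$ of $e_1,\dots,e_{2N}$ in turn.

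Let $F$ be the span of $e_2,e_4,\dots,e_{2N},$ and let $Y$ be obtained by gluing $E$ and $F\times[0,\infty)$ along $F.$ Then $Y$ is a complete CAT(0) space \cite[II.11.1]{bh}, and so is $X=Y\times\rls.$ For $\delta>0,$ put $f(y,\tau)=g(y)+\delta|1-\tau|$ if $y\in E,$ and $f(y,\tau)=\infty$ otherwise. This function is convex and lsc. Its proximal sequence starting at $(e_1,0)$ is $x_n=(y_n,\tau_n)$ with $\tau_n=\min\{1,n\delta\}.$ It has diameter less than $2$ and converges to $x_\infty=(0,1).$

For $s\in[0,1],$ let $\gamma(s)=((0,s),1-s),$ where $(0,s)\in F\times[0,\infty).$ This is a geodesic of length $\sqrt2$ issuing from $x_\infty,$ and
$$d(x_n,\gamma(s))^2=|P_Fy_n|^2+\left(d_F(y_n)+s\right)^2+(1-s-\tau_n)^2.$$
Minimizing over $s$ gives
$$d(P_\gamma x_n,x_\infty)=\frac1{\sqrt2}\max\left\{0,\,1-\tau_n-d_F(y_n)\right\}.$$
Choose $\delta$ so small that $\tau_n\leq\eta$ up to the visit to $e_{2N}.$ At the visit to $e_j,$ the last expression is less than $\frac14$ if $j$ is odd, and greater than $\frac12$ if $j$ is even.
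\end{proof}

\end{document}
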